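# Counting the Parameters Needed to Construct a Hermitian Matrix from Its Diagonal Entries and Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $a\in R^n$ have $k$ distinct entries. This paper asks how many parameters an affine family of matrices with diagonal $a$ must have in order to attain every spectrum allowed by the Schur-Horn theorem. Hermitian matrices with circulant diagonal blocks and constant off-diagonal blocks always suffice, with $n-1+\binom{k-1}{2}$ real parameters. No family of real symmetric matrices has fewer, and this bound is attained over the reals when the multiplicities in $a$ are orders of Hadamard matrices. A Hermitian family with $n$ parameters, the number used in the classical inverse eigenvalue problem, exists if and only if $k\le 3$. For $a=(1,\dots,n)$ a real family needs all $n(n-1)/2$ parameters, whereas the least number for a Hermitian family is $\Omega(n\log\log n)$ and $O(n\log n)$.

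**Key words.** Schur-Horn theorem, majorization, inverse eigenvalue problem, circulant matrix, universal subspace.

**AMS subject classifications.** 15A29, 15A42, 65F18.

## 1. Introduction.

For $a,\lambda\in R^n$, both arranged in increasing order, write $a\prec\lambda$ if

$$\sum_{i=1}^p a_i\ \ge\ \sum_{i=1}^p\lambda_i,\qquad p=1,\dots,n, \tag{1}$$

with equality for $p=n$. We then say that $\lambda$ majorizes $a$. This is the wording of [14], and the reverse of that in [6]. Our starting point is the following result [12, 14].

THEOREM 1.1. *(Schur-Horn) The diagonal $a$ and the spectrum $\lambda$ of a Hermitian matrix satisfy $a\prec\lambda$. Every pair with $a\prec\lambda$ arises from a real symmetric matrix.*

Chu [6] calls the construction of such a matrix the (SHIEP). He contrasts it with the classical inverse eigenvalue problem (CIEP) of [11], where one seeks real numbers $c_j$ that give a prescribed spectrum to

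$$A(c)=A_0+c_1A_1+\dots+c_NA_N, \tag{2}$$

with $N=n$. He observes that methods for the (CIEP) cannot be used on the (SHIEP) until suitable matrices $A_j$ have been chosen a priori. He also shows that Jacobi matrices are not a suitable choice. We determine when a choice exists, and estimate how large $N$ must be otherwise.

We allow the $A_j$ to depend on $a$, but not on $\lambda$. Define $N_C(a)$ to be the least $N$ for which there are Hermitian $A_0,\dots,A_N$ such that, for every $\lambda\succ a$, some $A(c)$ has diagonal $a$ and spectrum $\lambda$. Define $N_R(a)\ge N_C(a)$ in the same way with real symmetric $A_j$. Throughout, $a$ is increasing and takes the values $\alpha_1<\dots<\alpha_k$ on index sets $H_1,\dots,H_k$ of sizes $m_1,\dots,m_k$. Put

$$\nu:=n-k+\binom k2=n-1+\binom{k-1}{2}. \tag{3}$$

We prove that for every $a$,

$$N_C(a)\ \le\ \nu\ \le\ N_R(a)\ \le\ n+Ck^2, \tag{4}$$

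where $C$ denotes an absolute constant. The first inequality is an equality if $k\le4$ or if the $\alpha_i$ grow fast enough. The second is an equality if every $m_i$ is the order of a Hadamard matrix. Moreover, $N_C(a)\le n$ exactly when $k\le3$.

Theorem 1.1 does not distinguish between real and complex matrices, but the number of parameters does. For $a=(1,\dots,n)$ and $n\ge2$ we prove

$$N_R(a)=\binom n2,\qquad n\log_2\log_2 n-2n\ \le\ N_C(a)\ \le\ Cn\log_2 n. \tag{5}$$

The closest earlier result is Landau's theorem [13] that every real $n$-tuple is the spectrum of a real symmetric Toeplitz matrix. It gives $N_R(a)=n-1$ for constant $a$. The Hermitian version of that case follows at once from the diagonalization of circulants. We know of no earlier study of the least dimension for nonconstant $a$. The finite algorithms in [5, 8, 16] use rotations that depend on $\lambda$, and the description of all solutions in [10] is nonlinear. An and Đoković [1, 2] study subspaces that meet every unitary similarity class. That problem has no prescribed diagonal.

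Section 2 constructs the family with $\nu$ parameters, and Section 3 gives the lower bounds for general $a$. The estimates (5) are proved in Section 4. Small examples appear in Section 5.

We write $t^{[m]}$ for $m$ copies of $t$, $\lambda_I$ for the subvector indexed by $I$, and $\lambda(I)$ for its sum. We use the following facts from [14]. The set $\Pi(\lambda)=\{b:b\prec\lambda\}$ is the convex hull of the permutations of $\lambda$, and it consists of the vectors $S\lambda$ with $S$ doubly stochastic. Also, $b\prec\lambda$ if and only if

$$u_b(t):=\sum_i|t-\lambda_i|-\sum_i|t-b_i|\ \ge\ 0\quad\text{for all } t\in R. \tag{6}$$

In that case $u_b(t)=0$ for large $|t|$, and $\sum f(b_i)\le\sum f(\lambda_i)$ for convex $f$. Majorization is transitive and is preserved by concatenation. Averaging some entries of a vector produces a vector that it majorizes.

## 2. Circulant Blocks.

We first show that all but $k$ eigenvalues can be assigned to the $k$ diagonal blocks without being mixed with any others. The proof is a descent argument in the spirit of [6, Theorem 3.4].

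LEMMA 2.1. *Let $(b_1^{[m_1]},\dots,b_k^{[m_k]})\prec\lambda$, where the $b_i$ need not be distinct. There is a partition of $\{1,\dots,n\}$ into sets $P,I_1,\dots,I_k$, with $|P|=k$ and $|I_i|=m_i-1$, such that*

$$\sigma:=(m_ib_i)_{i=1}^k\ \in\ (\lambda(I_i))_{i=1}^k+\Pi(\lambda_P). \tag{7}$$

*If $k\ge2$, then $P$ can be made to contain any two distinct indices at which $\lambda$ is smallest and largest, respectively.*

Proof. Call the polytope in (7) a *cell*. Each point $x$ of a cell satisfies $((x_i/m_i)^{[m_i]})_i\prec\lambda$, by concatenation and averaging.

We use induction on $k$. If $k=1$, every cell equals $\{\sigma\}$. Let $k\ge2$, and order $\lambda$ increasingly so that the prescribed indices are $1$ and $n$. Among all points of cells with $1,n\in P$, choose $x$ nearest to $\sigma$. Suppose that $r:=x-\sigma\ne0$.

Since $\sum r_i=0$, the largest entry of $r$ is positive. Let $G$ be the set where it is attained, and let $G'\neq\emptyset$ be the complement. The point $x$ minimizes $\langle r,\cdot\rangle$ on its cell, and every minimizing permutation of $\lambda_P$ puts the $|G|$ smallest entries on $G$. Let $Q$ consist of the first $|G|$ elements of $P$, and let $Q'=P\setminus Q$. Then

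$$x_G=(\lambda(I_i))_{i\in G}+S\lambda_Q,\qquad x_{G'}=(\lambda(I_i))_{i\in G'}+S'\lambda_{Q'} \tag{8}$$

with $S,S'$ doubly stochastic. Put $E=Q\cup\bigcup_{i\in G}I_i$, and let $E'$ be its complement. We have $1\in E$, $n\in E'$, and

$$\lambda(E)=x(G)>\sigma(G)\ge\lambda_1+\dots+\lambda_{|E|}.$$

Hence $p=\max E$ and $q=\min E'$ satisfy $\delta:=\lambda_p-\lambda_q>0$. In particular $p,q\notin\{1,n\}$.

If $|G|\ge2$, apply the induction hypothesis to $x_G$ and $\lambda_E$. It lets us choose the first representation in (8) anew, so that $1,p\in Q$. If $|G|=1$, keep $Q=\{1\}$. Likewise arrange that $q,n\in Q'$ if $|G'|\ge2$, and keep $Q'=\{n\}$ otherwise.

Now let $p$ and $q$ trade places in the partition. The new set $P=Q\cup Q'$ still contains $1$ and $n$. Define

$$g=\begin{cases}q,&|G|\ge2,\\ 1,&|G|=1,\end{cases}\qquad h=\begin{cases}p,&|G'|\ge2,\\ n,&|G'|=1.\end{cases}$$

Then $g\in Q$, $h\in Q'$ and $\lambda_h-\lambda_g\ge\delta$. For $0\le\epsilon\le\delta$, raising $\lambda_g$ and lowering $\lambda_h$ by $\delta-\epsilon$ therefore produces a vector in $\Pi(\lambda_P)$. Substitute this vector in (8), using the new sets $I_i$ and the same $S,S'$.

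The result is a point of the new cell. In each half of (8) the terms in $\delta$ cancel the effect of the trade. So this point is $x+\epsilon(\pi'-\pi)$, where $\pi$ and $\pi'$ are fixed probability vectors supported on $G$ and $G'$. Since $\langle r,\pi'-\pi\rangle<0$, it is nearer to $\sigma$ than $x$ for small $\epsilon>0$. This contradiction shows that $x=\sigma$. □

Suppose the indices are partitioned into blocks $H$, and $b$ has a constant value on each block. Call a real symmetric matrix $Y$ a *model* for $b$ if every $Y_{HH}$ is a diagonal matrix with trace $b(H)$. By Theorem 1.1 and averaging, the spectrum of a model majorizes $b$.

COROLLARY 2.2. *If $b\prec\lambda$, then $b$ has a model with spectrum $\lambda$ in which every nonzero off-diagonal entry joins the first indices of two blocks.*

Proof. By (7) and Theorem 1.1, some real symmetric matrix has spectrum $\lambda_P$ and diagonal $(\sigma_i-\lambda(I_i))_i$. Place it on the first indices of the blocks. Put $\lambda_{I_i}$ on the rest of the diagonal of block $i$. □

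THEOREM 2.3. *For every $\lambda\succ a$, the (SHIEP) has a Hermitian solution whose blocks $H_i\times H_i$ are circulant and whose blocks $H_i\times H_j$, $i\ne j$, are real and constant. Hence $N_C(a)\le\nu$.*

*If every $m_i$ is the order of a Hadamard matrix, then $N_R(a)\le\nu$. In general, $N_R(a)\le n+Ck^2$.*

Proof. Let $Y$ be the model for $a$ in Corollary 2.2. Let $F_i$ be the unitary Fourier matrix of order $m_i$, put $F=\bigoplus F_i$, and consider $FYF^*$. Its $i$th diagonal block is circulant with trace $m_i\alpha_i$, so its diagonal is $a$. Its other blocks are real and constant, because the first column of each $F_i$ is real and constant. Such matrices form an affine family of dimension $\sum(m_i-1)+\binom k2=\nu$.

The same construction and count work for any unitary $F_i$ with entries of equal modulus and a constant real first column. A normalized Hadamard matrix is a real matrix of this kind.

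Finally, we may split the sets $H_i$ into smaller blocks. Paley [15] constructed Hadamard matrices of order $2(p+1)$ for all odd primes $p$. By Vinogradov's theorem [7], every large odd integer is a sum of three odd primes. Thus every large multiple of $4$ is a sum of three Hadamard orders. Since $1$ is also such an order, every positive integer is a sum of boundedly many of them. We obtain $k'=O(k)$ blocks and a real family of dimension $n-1+\binom{k'-1}2$. □

The direct problem of computing the spectrum of a matrix with this circulant structure is treated in [9].

## 3. Lower Bounds.

In the definitions of $N_R$ and $N_C$ we may discard the members of (2) whose diagonal is not $a$. The remaining affine space contains $\operatorname{diag}(a)$, because comparison of Frobenius norms shows that this is the only solution for $\lambda=a$. It therefore has the form $\operatorname{diag}(a)+V$, where $V$ is a real linear space of matrices with zero diagonal. We call $V$ *universal* if this family attains every $\lambda\succ a$.

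LEMMA 3.1. *Let $V$ be universal, let $I=\{p,\dots,q\}$, and let $\mu\succ a_I$ have all entries in $[a_{p-1},a_{q+1}]$, where $a_0=-\infty$ and $a_{n+1}=\infty$. Then $V$ contains a matrix $Z$ supported on $I\times I$ such that $\operatorname{diag}(a_I)+Z_{II}$ has spectrum $\mu$.*

Proof. Replace $a_I$ in $a$ by the increasing rearrangement of $\mu$. The resulting $\lambda\succ a$ is increasing. Let $X\in\operatorname{diag}(a)+V$ have this spectrum.

For $s<p$ and for $s\ge q$, the first $s$ diagonal entries of $X$ sum to $\lambda_1+\dots+\lambda_s$. The projection $P_s$ onto the first $s$ coordinates thus minimizes $\operatorname{tr}(PX)$ among orthogonal projections of rank $s$. So $P_s$ commutes with $X$, and its range carries the $s$ smallest eigenvalues. Take $Z=X-\operatorname{diag}(a)$. □

Apply the lemma with $I=H_i$. All $\mu$ near $\alpha_i^{[m_i]}$ with the correct sum are allowed. The ordered eigenvalues are Lipschitz functions of the matrix, and Lipschitz maps do not raise Hausdorff dimension. Hence the members of $V$ supported on $H_i\times H_i$ form a space of dimension at least $m_i-1$. Writing $V_0$ for the block diagonal members of $V$, we obtain

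$$\dim V_0\ge n-k. \tag{9}$$

THEOREM 3.2. *For every $a$, $N_R(a)\ge\nu$. Equality holds if every $m_i$ is the order of a Hadamard matrix.*

Proof. Let $V$ be universal and real symmetric. For $y<\alpha_1$, the vector $(y^{[n-1]},\,y+\sum_s(a_s-y))$ majorizes $a$. Every real solution with this spectrum has the form

$$yI+vv^T,\qquad v_s=\pm\sqrt{a_s-y}. \tag{10}$$

One sign pattern must occur in $\operatorname{diag}(a)+V$ for infinitely many $y\in[\alpha_1-2,\alpha_1-1]$.

Choose an index from each $H_i$, and let $\phi:V\to R^{\binom k2}$ record the entries joining the chosen indices. If $\phi$ were not onto, there would be a nontrivial relation

$$\sum_{i<j}\beta_{ij}\sqrt{\alpha_i-y}\,\sqrt{\alpha_j-y}=0$$

at all those values of $y$. By analyticity it would hold for every $y<\alpha_1$. Analytic continuation around $\alpha_i$ changes the sign of the $i$th root alone. The relation therefore persists when the roots are multiplied by arbitrary signs $\epsilon_1,\dots,\epsilon_k$. Multiplying by $\epsilon_i\epsilon_j$ and averaging over the signs gives $\beta_{ij}=0$, a contradiction.

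Thus $\phi$ is onto. Its kernel contains $V_0$, so (9) gives $\dim V\ge\nu$. The equality statement follows from Theorem 2.3. □

THEOREM 3.3. *If $k\ge3$, then $N_C(a)\ge n+2k-6$. Moreover, $N_C(a)=\nu$ if $k\le4$, or if*

$$\alpha_{j+1}-\alpha_1>n(\alpha_j-\alpha_1),\qquad 2\le j<k. \tag{11}$$

*In particular, $N_C(a)\le n$ if and only if $k\le3$.*

Proof. Let $V$ be universal. For $i<j$ put $I=H_i\cup\dots\cup H_j$. Call $(i,j)$ *forced* if $V$ contains a matrix $Z^{ij}$, supported on $I\times I$, whose block $H_i\times H_j$ is nonzero.

These matrices are independent modulo $V_0$. Indeed, in a nontrivial combination choose a pair with nonzero coefficient and with $j-i$ largest. No other term contributes to its block. So $\dim V$ is at least $n-k$ plus the number of forced pairs.

Take $y$ slightly below $\alpha_i$, and put $x=y+\sum_{s\in I}(a_s-y)$. A Hermitian matrix with diagonal $a_I$ and spectrum $(y,\dots,y,x)$ equals $yI+vv^*$ with no $v_s$ zero. By Lemma 3.1, $(i,j)$ is therefore forced whenever $x\le\alpha_{j+1}$, where $\alpha_{k+1}=\infty$. This covers all pairs with $j=k$. Replacing $a$ by $-a$ covers all pairs with $i=1$. Under (11) it covers every pair, because the limit of $x$ as $y\to\alpha_i$ is at most $\alpha_1+n(\alpha_j-\alpha_1)$.

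Each pair $(i,i+1)$ is also forced. Obtain $\mu$ from $a_I$ by lowering the first entry and raising the last by a small $\epsilon>0$. No $m_i$ entries of $\mu$ sum to $m_i\alpha_i$, so the matrix supplied by Lemma 3.1 is not block diagonal.

For $k\ge3$ we have found $3k-6$ forced pairs. For $k\le4$, and under (11), all $\binom k2$ pairs are forced. Theorem 2.3 completes the proof. □

The spectra attained by an affine family form a closed set, since the spectrum determines the Frobenius norm. A family with too few parameters therefore misses a relatively open set of admissible spectra. In particular, it fails for some simple $\lambda$ for which all inequalities (1) with $p<n$ are strict.

## 4. Equally Spaced Diagonal Entries.

Complex phases defeat the proof of Theorem 3.2. In (10) we may use $vv^*$ with

$$v_s=\sqrt{a_s-\alpha_1}+\mathrm i\sqrt{\alpha_1-y}, \tag{12}$$

and these vectors stay in one plane as $y$ varies. For an equally spaced diagonal, this device can be made to work for all spectra.

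THEOREM 4.1. *The estimates (5) hold for $a=(1,\dots,n)$, $n\ge2$.*

The real statement is a case of Theorem 3.2. We take the two Hermitian bounds in turn.

Proof of the lower bound. Let $V$ be universal, and let $I=\{i,\dots,i+L-1\}\subset\{1,\dots,n\}$ with $L$ even. Apply Lemma 3.1 with $L/2$ copies each of $i-\frac12$ and $i+L-\frac12$. We obtain $Z\in V$, supported on $I\times I$, with

$$\operatorname{diag}(a_I)+Z_{II}=(i-\tfrac12)I+LP,$$

where $P$ is an orthogonal projection and $P_{ss}=(s-i+\frac12)/L$. Let the last nonzero entry in row $i$ of $P$ be in column $i+d-1$. Then

$$P_{ii}=\sum_s|P_{is}|^2\le P_{ii}\sum_{s=i}^{i+d-1}P_{ss}=P_{ii}\,\frac{d^2}{2L}.$$

Hence $\sqrt{2L}\le d\le L$. For $L_t=2^{2^t}$, $t\ge0$, these ranges of $d$ are disjoint, and $d\ge2$.

The matrices obtained from all possible pairs $(i,t)$ are independent. To see this, take the least $i$ occurring in a linear relation and inspect row $i$. Only matrices with that $i$ contribute, and their last nonzero entries are in different columns. Therefore

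$$\dim V\ge\sum_{L_t\le n}(n-L_t+1)\ge n\log_2\log_2n-2n.\qquad\square$$

For the upper bound we shall replace $a$ by a vector $b$ that is constant on the halves of suitable intervals. We then find a model for $b$ with short-range couplings, and use (12) to restore the diagonal $a$.

Assume for now that $n$ is even. Form a binary tree with root $\{1,\dots,n\}$ by splitting each interval of length at least $4$ into two intervals whose lengths are even and as nearly equal as possible. A parent is at most three times as long as its child, and

$$\sum_{\text{nodes }J}|J|\le n\lceil\log_2n\rceil. \tag{13}$$

A node $J$ has center $c_J$, radius $\rho_J=(|J|-1)/2$, lower half $J^-$ and upper half $J^+$. Its *ports* are the first two indices of each half, or the only index if the half is a singleton.

Fix $\lambda\succ a$. Call $J$ *good* if $|J|=2$, or if $u_a(t)\ge|J|^2$ whenever $|t-c_J|\le2|J|$. The maximal good nodes are called *selected*. They partition $\{1,\dots,n\}$ in the manner of a Whitney decomposition. The use of the potential (6), and the splitting at its zeros below, are familiar from martingale embedding and transport [3, 4].

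LEMMA 4.2. *Adjacent selected intervals satisfy $|J|\le6|J'|$. There are numbers $\tau_J\ge\rho_J$ such that the vector $b$, equal to $c_J\pm\tau_J$ on $J^\pm$ for each selected $J$, has the following properties.*

1. *$b\prec\lambda$.*
2. *For every selected $J$, the function $u_b$ has a zero in $[c_J-\tau_J,c_J+\tau_J]$.*
3. *$\tau_J\le17|J|$ unless $J$ is the root.*

Proof. Suppose $|J|>6|J'|$. The parent $T$ of $J'$ then has $|T|<|J|/2$ and is adjacent to $J$. So $|t-c_T|\le2|T|$ implies $|t-c_J|\le2|J|$. This makes $T$ good, contrary to the maximality of $J'$.

For any choice of $\tau_J\ge\rho_J$ we have $u_b=u_a-\sum_Jg_J$, where

$$g_J(t)=|J|\max\{\tau_J,|t-c_J|\}-\sum_{s\in J}|t-s|.$$

The function $g_J$ is nonnegative, is nondecreasing in $\tau_J$, and vanishes for $|t-c_J|\ge\tau_J$. Start with $\tau_J=\rho_J$. The $g_J$ then have disjoint supports, $g_J\le|J|^2$, and $g_J=0$ if $|J|=2$. Thus $u_b\ge0$.

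Now increase each $\tau_J$ in turn to the largest value that keeps $u_b\ge0$. At that value $u_b$ vanishes somewhere in $[c_J-\tau_J,c_J+\tau_J]$, since otherwise continuity would permit a further increase. Later steps cannot raise $u_b$, so the zero persists. This proves properties 1 and 2.

If $J$ has a parent $T$, then $T$ is not good. So $u_a(t)<|T|^2\le9|J|^2$ for some $t$ with $|t-c_T|\le2|T|$. For this $t$ and every $s\in J$ we have $|t-s|\le7.5|J|$. Hence

$$|J|\tau_J-7.5|J|^2\le g_J(t)\le u_a(t)<9|J|^2,$$

which proves property 3. □

LEMMA 4.3. *Take the halves of the selected intervals as blocks. The vector $b$ has a model $Y$ with spectrum $\lambda$ such that*

1. *$Y_{JJ}$ is diagonal for every selected $J$;*
2. *each nonzero off-diagonal entry joins a port of a selected $J$ to an index of a selected $J'\subset[c_J-K|J|,\,c_J+K|J|]$.*

*Here $K$ is an absolute constant.*

Proof. *Step 1: splitting at the zeros.* In this paragraph arrange $b$ and $\lambda$ increasingly. Suppose $u_b(t)=0$ and $b_p\le t\le b_{p+1}$, with infinite values at the indices $0$ and $n+1$. Then equality holds throughout

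$$\sum_i(t-b_i)_+=\sum_{i\le p}(t-b_i)\le\sum_{i\le p}(t-\lambda_i)\le\sum_i(t-\lambda_i)_+.$$

So the $p$th partial sums agree, and $\lambda_p\le t\le\lambda_{p+1}$. An entry of $b$ at a zero of $u_b$ therefore equals the corresponding eigenvalue. The entries of $b$ in a component $(x_0,x_1)$ of $\{u_b>0\}$ are majorized by the corresponding eigenvalues, which lie in $[x_0,x_1]$.

We construct $Y$ as a direct sum over these components, with scalar matrices on the remaining halves. By property 2 of Lemma 4.2, the two halves of an interval never belong to the same component. This gives assertion 1. If the root is selected, Corollary 2.2 gives a diagonal $Y$ and we are finished. Assume from now on that it is not.

Fix a component and put $L=x_1-x_0$. If $J^+$ belongs to it, then property 2 gives $x_0\in[c_J-\tau_J,c_J+\tau_J]$. By property 3,

$$|c_J-x_0|\le17|J|,\qquad c_J+\tau_J\le x_0+34|J|. \tag{14}$$

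Similarly, if $J^-$ belongs to it, then

$$|c_J-x_1|\le17|J|,\qquad c_J-\tau_J\ge x_1-34|J|. \tag{15}$$

Set $\theta=1/500$, $\eta=\theta^2/5$ and $\epsilon=\eta/34$. Call $J$ *small* if $|J|\le\epsilon L$. Within the component, let $A$ be the union of the upper halves of small intervals, and $A'$ the union of the lower halves of small intervals. Since selected intervals are disjoint, (14) and (15) give

$$|A|,|A'|\le\eta L,\qquad b_A\le x_0+\eta L,\qquad b_{A'}\ge x_1-\eta L. \tag{16}$$

Let $Y^0$ be the model for this component from Corollary 2.2. We must remove the entries joining $A$ to $A'$. If either set is empty, keep $Y^0$ and go to Step 4.

*Step 2: a large block away from both ends.* A selected interval shorter than $L/250$ has its center within $17L/250$ of a zero of $u_b$. That center is thus either below $x_0+17L/250$ or above $x_1-17L/250$.

Walk to the right through the selected intervals, from an interval $J_0$ contributing to $A$ to one contributing to $A'$. Adjacent intervals shorter than $L/250$ cannot pass from the first alternative to the second. So we meet a first interval $J_*$ with $|J_*|\ge L/250$, and its predecessor satisfies the first alternative. By Lemma 4.2, $|J_*|<6L/250$. The value $\gamma=c_{J_*}+\tau_{J_*}$ consequently satisfies

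$$x_0+\theta L\ \le\ c_{J_0}+|J_*|\ \le\ \gamma\ <\ x_0+\frac{17+3.5+102}{250}\,L\ <\ x_0+\frac L2.$$

Thus $M:=J_*^+$ belongs to the component, $|M|\ge\theta L$, and its value is at least $\theta L$ from both ends.

*Step 3: separating $A$ from $A'$.* Put $B=A\cup M\cup A'$. The principal submatrix $Y^0_{BB}$ is a model for $b_B$. Its spectrum $\mu$ therefore majorizes $b_B$, and it lies in $[x_0,x_1]$. By convexity,

$$\sum_i(\mu_i-x_0-\eta L)_+\ge|M|(\theta-\eta)L\ge4\eta L^2.$$

Each term is at most $L$, so at least $4\eta L$ entries of $\mu$ exceed $x_0+\eta L$. In the same way, at least $4\eta L$ entries are below $x_1-\eta L$. By (16) we can choose four disjoint lists of entries of $\mu$:

- the $|A|$ smallest, denoted $y$;
- the $|A'|$ largest, denoted $y'$;
- $|A|$ further entries $z$, all above $x_0+\eta L$;
- $|A'|$ further entries $z'$, all below $x_1-\eta L$.

We claim that, for a suitable number $\gamma_1$,

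$$(b_A,\gamma_1^{[|A|]})\prec(y,z). \tag{17}$$

In increasing order, the partial sums of $b_A$ dominate those of $y$. Choose $h$ so that the numbers $d_s=\min\{b_s,h\}$, $s\in A$, have the same sum as $y$. The partial sums of $d$ agree with those of $b_A$ up to some index, and are affine from that index on. The partial sums of $y$ are convex. It follows that $d\prec y$.

Index $z$ by $A$. Since $d_s\le b_s\le z_s$, we have $(b_s,\,z_s+d_s-b_s)\prec(d_s,z_s)$. Concatenating these relations and averaging the second entries proves (17). By symmetry, $(b_{A'},\gamma_2^{[|A'|]})\prec(y',z')$ for some $\gamma_2$.

The existence of the four lists shows that $|M|\ge|A|+|A'|$. Choose disjoint $M_1,M_2\subset M$, of sizes $|A|$ and $|A'|$, whose first indices are the two ports in $M$. Corollary 2.2 gives a model on $A\cup M_1$ with spectrum $(y,z)$, and one on $A'\cup M_2$ with spectrum $(y',z')$. Put the unused entries of $\mu$ on the remaining diagonal positions of $M$.

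The direct sum $Y'$ of these matrices has spectrum $\mu$. Its block $Y'_{MM}$ is diagonal. That block has trace $b(M)$, because the total trace and all other block traces are correct. So $Y'$ is a model for $b_B$. Choose an orthogonal $Q$ with $QY^0_{BB}Q^T=Y'$, and conjugate $Y^0$ by $Q\oplus I$. The result is a model with the same spectrum as $Y^0$ and no entries joining $A$ to $A'$. Outside $B$, the rows that are not ports still vanish off the diagonal.

*Step 4: the distances.* Consider an entry joining ports of $J$ and $J'$, with $|J|\ge|J'|$. If both halves are upper or both are lower, then $|c_J-c_{J'}|\le34|J|$ by (14) or (15). Otherwise $J$ is not small, and $|c_J-c_{J'}|\le L+34|J|$.

Every other nonzero off-diagonal entry was created in Step 3. It joins a port of an interval $J$ that is not small to an index in $B$. The selected interval $J'$ containing that index has $|J'|\le L$, so $|c_J-c_{J'}|\le18L+17|J|$.

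When $J$ is not small we have $L<|J|/\epsilon$. Assertion 2 thus holds in every case with $K=54/\epsilon$. □

Proof of the upper bound in Theorem 4.1. For a node $J$ put $m=|J|/2$ and $d_r=r-\frac12$, $1\le r\le m$. The indices in $J$ are $c_J\pm d_r$. For $\tau\ge\rho_J$, let $Z$ and $W$ be the diagonal matrices with entries

$$z_r=\frac{\sqrt{\rho_J+d_r}+\mathrm i\sqrt{\tau-\rho_J}}{\sqrt{2\tau}},\qquad w_r=\frac{\sqrt{\rho_J-d_r}+\mathrm i\sqrt{\tau-\rho_J}}{\sqrt{2\tau}}. \tag{18}$$

Then $|z_r|^2+|w_r|^2=1$ and $|z_r|^2-|w_r|^2=d_r/\tau$. With $F$ the unitary Fourier matrix of order $m$, the matrix

$$U_J(\tau)=\begin{bmatrix}Z&-\overline W\\ W&\overline Z\end{bmatrix}\begin{bmatrix}F&0\\0&F\end{bmatrix}$$

is unitary. Index its rows by the numbers $c_J+d_r$ followed by the numbers $c_J-d_r$. Index its columns by $J^+$ followed by $J^-$.

Let $D_\pm$ be real diagonal matrices whose entries have means $c_J\pm\tau$. Then $FD_\pm F^*$ has constant diagonal $c_J\pm\tau$. The diagonal entries of $U_J(\tau)(D_+\oplus D_-)U_J(\tau)^*$ are therefore

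$$c_J\pm\tau(|z_r|^2-|w_r|^2)=c_J\pm d_r.$$

Take $Y$ from Lemma 4.3, and let $U$ be the direct sum of the $U_J(\tau_J)$ over the selected intervals. By assertion 1 of that lemma, $X=UYU^*$ has diagonal $a$. Its spectrum is $\lambda$.

It remains to place $X$ in a small space that does not depend on $\lambda$. By (18), $U_J(\tau)$ is a linear combination of two matrices independent of $\tau$. Its column $s$, padded with zeros, thus lies in a fixed complex subspace $E_{J,s}\subset C^n$ of dimension at most $2$. Let $\mathcal W$ be the real span, over all nodes $J$ of the tree, of the following matrices:

- $ee^*$, where $e\in E_{J,s}$ and $s\in J$;
- $ev^*+ve^*$, where $e\in E_{J,s}$, $s$ is a port of $J$, and $v$ is supported within distance $K|J|$ of $c_J$.

Node $J$ contributes at most $4|J|+16(2K|J|+1)$ real dimensions. By (13), $\dim\mathcal W=O(n\log n)$. If $e_s$ denotes column $s$ of $U$, then

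$$X=\sum_sY_{ss}e_se_s^*+\sum_{s<t}Y_{st}(e_se_t^*+e_te_s^*).$$

Assertion 2 of Lemma 4.3 shows that $X\in\mathcal W$. This proves the bound for even $n$.

For odd $n$, take any solution of the (SHIEP). Its leading submatrix of order $n-1$ is unitarily similar to a matrix with the same diagonal in the space just constructed. Extend this similarity by fixing the last coordinate. Allowing an arbitrary last row and column adds only $2n-1$ dimensions. □

## 5. Examples.

EXAMPLE 1. Chu [6] notes that no Jacobi matrix with diagonal $(1,2,3)$ has spectrum $(-5,-4,15)$. By Theorem 3.3, $N_C(1,2,3)=3$. Thus every two-parameter family with this diagonal, real or Hermitian, misses some admissible spectrum. For $a=(1,2,3,4)$ we have $N_C(a)=N_R(a)=6$, so the four parameters of the (CIEP) are already too few.

EXAMPLE 2. Let $a=(0,0,0,1)$, so that $N_C(a)=\nu=3$. The family of Theorem 2.3 is

$$\begin{bmatrix}0&z&\bar z&t\\ \bar z&0&z&t\\ z&\bar z&0&t\\ t&t&t&1\end{bmatrix},\qquad z\in C,\ t\in R.$$

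The spectrum $\lambda=(-1,-1,\frac32,\frac32)$ is attained at $z=-\frac14+\frac{5\mathrm i}{4\sqrt3}$ and $t=1/\sqrt3$.

The same spectrum shows that $N_R(a)=4$, so the equality in Theorem 3.2 does not hold for all multiplicities. Suppose a real universal $V$ had dimension $3$. By (9), the last columns of its members span at most one dimension. By (10), their first three entries are multiples of one vector of signs. After a diagonal similarity we may take this vector to be $(1,1,1)^T$.

A solution $X$ for $\lambda$ satisfies $X^2=\frac12X+\frac32I$. Let $T$ be its leading $3\times3$ block, and $v$ the first three entries of its last column. Then $\|v\|=1$ and $Tv=-\frac12v$. So all row sums of $T$ equal $-\frac12$. Since $T$ is symmetric with zero diagonal, its off-diagonal entries all equal $-\frac14$. Every nonzero $w\perp v$ now gives an eigenvector $(w,0)$ of $X$ with eigenvalue $\frac14$, a contradiction.

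Four real parameters suffice, by the construction of Theorem 2.3 with blocks of sizes $2,1,1$.

## 6. Conclusion.

With Hermitian basis matrices chosen from the diagonal alone, the (SHIEP) can be written as a (CIEP) exactly when the diagonal takes at most three values. For given multiplicities, the largest possible value of $N_C(a)$ is $n-1+\binom{k-1}2$. For real symmetric families this number is a lower bound for every diagonal, and it is always correct up to an absolute factor. On the diagonal $(1,\dots,n)$, complex entries reduce the count from quadratic to nearly linear. The constant in that construction is very large, and we have not tried to reduce it.

Two questions remain open. We have not closed the gap between $n\log\log n$ and $n\log n$ in (5). Nor have we found the exact value of $N_R(a)$ for arbitrary multiplicities.
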